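# Dimension-Free Speculative Sampling for Local Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling evaluates a diffusion network in parallel without changing the law of the sampler. Its speedup vanishes as the dimension grows, because a draft must fit the target in all coordinates at once. We show that this loss is avoidable when the network is local. Suppose that the state has $M$ patches, that each patch interacts with boundedly many others, and that each contributes at most $\kappa/2$ to the relative entropy between the target and draft trajectories. With $N$ steps and $B$ evaluations per call, draft trees can need $\Omega(\min\{N,\kappa M/\ln B\})$ calls, whatever their shape and verifier. We introduce patchwise speculative sampling (PASS), which takes different patches from different drafts and remains exact. For $\kappa\ge1$, it samples the entire trajectory in $1+1/M$ expected calls once $\ln(B/N)\ge C(\kappa+\sqrt{\kappa\ln M})$. For fixed $\kappa$, the budget needed for a bounded number of calls thus falls from $e^{\Omega(M)}$ to $Ne^{O(\sqrt{\ln M})}$. When $B/N$ is at least a fixed power of $M$, PASS makes $O(1+\kappa/\ln(B/N))$ calls. A lower bound for arbitrary algorithms matches both results up to constants when $B\ge N^2$. The network need not be continuous or approximate a score.

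## 1 Introduction

Speculative diffusion sampling drafts future states cheaply, evaluates the target network on them in one batch, and corrects them to an exact sample (De Bortoli et al., 2025; Hu et al., 2025). Draft trees spend a larger batch on several candidates per step (Bullo et al., 2026a). Rank-aware speculative sampling (RASS) verifies these candidates as a list and comes close to the optimal acceptance probability at a node (Bullo et al., 2026b).

The gains remain small on large states. Bullo et al. (2026b) report speedups above $2\times$ on CIFAR-10, with $d=3072$, and about $1.15\times$ on Stable Diffusion 3.5, with $d=65{,}536$. Better verification of a tree cannot remove the dependence on dimension. The relative entropy between target and draft adds up over the coordinates, and a choice among $B$ branches compensates for only about $\ln B$ of it.

A list of $K$ drafts, however, contains far more than $K$ candidates. If the state has $M$ patches and each may come from a different draft, it contains $K^M$. If every output patch of the network reads only $r$ input patches, about $K^r$ evaluations per step determine the network on all these candidates. We ask whether a verifier can use them and still be exact.

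The difficulty is that patches interact. Neighbouring patches drive each other, so neither trajectory can be verified first. Verifying one step at a time avoids this circularity, but the number of rejections per patch then grows like $\sqrt N$. We instead treat the trajectory of a patch over a long window as a single variable of a Markov random field. The interactions of this field are small on average, but they are unbounded and are known only where the network has been evaluated. Our main technical result is an exact list coupling for such fields.

**Contributions.**

(i) We introduce **patchwise speculative sampling (PASS)** (Section 3). It rests on a list coupling that selects one draft per patch. This coupling needs the interactions to be small only in an exponential-moment sense, and their maximum may grow with $M$ (Theorem 2).

(ii) We prove that PASS is exact and that its cost is governed by the relative entropy of one patch (Theorem 3). For fixed $\kappa$, one call of size $NM^{o(1)}$ suffices with high probability, for every $N$. Draft trees need a budget exponential in $M$ (Proposition 4). The method extends to arbitrary networks at an additive cost that measures their nonlocality (Corollary 6).

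(iii) We prove a lower bound for all exact samplers that access the network through evaluations (Theorem 5). Together with (ii), it identifies $\ln B\asymp\kappa+\sqrt{\kappa\ln M}$ as the threshold for a bounded number of calls. It also shows that locality cannot be dropped.

## 2 Background

**Notation.** Logarithms are natural unless a base is shown. We write $\Phi$ for the standard Gaussian distribution function and $\mathrm{TV}$ for total variation distance. A state $y\in\mathbb R^d$ is divided into $M\ge16$ patches $y^1,\dots,y^M$ of arbitrary dimensions, and $y^A=(y^i)_{i\in A}$. The positive constants $c,C$ may change from line to line. Unless called absolute, they depend only on the locality parameter $r$ below.

**Standard diffusion sampling.** Given $Y_0$, the target chain has transitions
$$Q_n(\cdot\mid y)=\mathcal N(m_n^q(y),\sigma_n^2I),\qquad \sigma_n>0,\quad 0\le n<N .$$
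An *evaluation* returns $m_n^q(y)$ for one pair $(n,y)$. A *call* consists of at most $B$ evaluations, all chosen before any is answered. The standard sampler makes $N$ calls. A sampler is *exact* if its output $Y_{1:N}$ has the law of this chain.

**Speculative diffusion sampling.** The proposal is $P_n(\cdot\mid y)=\mathcal N(m_n^p(y),\sigma_n^2I)$, and evaluating $m_n^p$ costs no calls.

We use the standard verification rule (Leviathan et al., 2023; Chen et al., 2023). Let a draft have transition densities $\tilde q_s$ and the target have densities $q_s$, both possibly dependent on the past. Accept successive steps with probability $\min\{1,q_s/\tilde q_s\}$. Replace the first rejected step by a draw from the density proportional to $(q_s-\tilde q_s)_+$, and stop. The committed steps, continued by the target, have the target law. Given the accepted past, step $s$ is rejected with probability $\mathrm{TV}(q_s,\tilde q_s)$.

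**Local models.** The means are measurable and satisfy three conditions.

- **(A1) Patchwise proposal.** The patch $m_n^p(y)^i$ depends only on $y^i$.
- **(A2) Local target.** The patch $m_n^q(y)^i$ depends only on $y^{\partial i}$, for a known receptive field $\partial i\ni i$. Each field has at most $r$ patches, and each patch lies in at most $r$ fields.
- **(A3) Patchwise mismatch.** There are known numbers $\delta_n$ such that $\|m_n^q(y)^i-m_n^p(y)^i\|\le\sigma_n\delta_n$ for all $i$ and $y$.

We set
$$\kappa=\sum_{n<N}\delta_n^2 .$$
The relative entropy between the two trajectory laws is at most $M\kappa/2$, and can equal this value.

The delayed-drift proposal used with RASS has mean $a_ny+b_n\bar v$, with scalars $a_n,b_n$ and a cached vector $\bar v$. It therefore satisfies (A1). Condition (A2) holds for tiled samplers such as MultiDiffusion (Bar-Tal et al., 2023), and for convolutional or windowed networks without global layers. Taking patches as wide as the receptive radius gives $r=3$ for sequences and $r=9$ for images.

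For (A3), consider an Euler–Maruyama scheme on $[0,1]$ with diffusion coefficient at least $g_0$ and drift error at most $R$ per patch. Then $\kappa\le R^2/g_0^2$, for every $N$ and $M$.

## 3 Patchwise Speculative Sampling

PASS divides time into windows. In each window it assembles an exact sample of a slightly truncated target from lists of patch drafts, and then verifies this sample against the true target.

**Windows.** Define the innovations $Z_n=(Y_{n+1}-m_n^p(Y_n))/\sigma_n$. Under the proposal they are independent standard Gaussians. Under the target, $Z_n$ has conditional mean $\Delta_n=(m_n^q(Y_n)-m_n^p(Y_n))/\sigma_n$. By (A1), the trajectory of a patch is a function of its own innovations. By (A2), $\Delta_n^i$ is a function of the past innovations in $\partial i$.

We may split step $n$ into $k$ *substeps*, conditionally i.i.d. with law $\mathcal N(\Delta_n/\sqrt k,I)$. Their sum divided by $\sqrt k$ has the law of $Z_n$. Each substep receives *weight* $\delta_n^2/k$, so the total weight is still $\kappa$. A trajectory still needs only $N$ evaluations.

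Fix $0<v\le1/32$ and $L\ge1$, and split until every weight is at most
$$h=\min\{v/2,\ 1/(16L)\}.$$
A *window* is a run of consecutive substeps of total weight at most $v$. We index substeps by $s$, with innovations $Z_s$ and target means $\Delta_s$.

**A truncated target.** Fix a window and condition on everything before it. Let $x^i$ collect the innovations of patch $i$ in the window, and let $P^i$ be their standard Gaussian law. Put $\Lambda=\sqrt{2vL}+v$. Starting from $\varphi_0^i=0$, define
$$g_s^i=\langle\Delta_s^i,Z_s^i\rangle-\tfrac12\|\Delta_s^i\|^2,\qquad
\varphi_s^i=\varphi_{s-1}^i+g_s^i\,\mathbf 1\{|g_s^i|\le1,\ |\varphi_{s-1}^i|\le\Lambda\}.$$
The final value $\varphi^i$ is a function of $x^{\partial i}$. Set
$$\pi(dx)=\exp\Big(\sum_i\varphi^i(x^{\partial i})\Big)\prod_iP^i(dx^i).\tag{1}$$
Without the indicators, this would be the target law of the window.

**Proposition 1 (Truncated target).** *The measure $\pi$ is a probability law. Its transition density at substep $s$, relative to the proposal, is $\prod_i\exp(\varphi_s^i-\varphi_{s-1}^i)$. Moreover,*
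$$|\varphi^i|\le\bar\Lambda:=\Lambda+1,\qquad \mathbb E_Pe^{\lambda|\varphi^i|}\le2e^{\lambda^2v}\quad\text{for all }\lambda\ge1.\tag{2}$$
*When a draft from $\pi$ is verified against the target, the probability of any rejection is at most $4Me^{-L}$.*

We will take $L$ of order at least $\ln M$. For constant $v$, the bound $\bar\Lambda$ then grows with $M$, so the usual worst-case conditions for weak interaction are not available.

**Patchwise list coupling.** Call two distinct patches *neighbours* if some receptive field contains both. A patch has fewer than $\chi:=r^2$ neighbours. Under $\pi$, the conditional law of $x^i$ given the other patches is proportional to $e^{\psi^i}P^i$, where
$$\psi^i=\sum_{l:\,i\in\partial l}\varphi^l,\qquad|\psi^i|\le r\bar\Lambda .$$

Consider sweeps that resample patches $1,\dots,M$ in this order. Number the sweeps backwards, so that sweep $1$ is executed last. An *update* $u=(i,t)$ resamples patch $i$ in sweep $t$. Its *parents* are the most recent updates of the neighbours $j$ of $i$. These are $(j,t)$ for $j<i$ and $(j,t+1)$ for $j>i$.

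Each update has an independent list of drafts $X_{u,1},X_{u,2},\ldots\overset{\text{i.i.d.}}{\sim}P^i$. The list comes with independent unit-rate Poisson arrival times $T_{u,1}<T_{u,2}<\cdots$. Write $\psi_u(k,\mathbf k)$ for the value of $\psi^i$ when $u$ uses its $k$-th draft and its parents use the drafts with indices $\mathbf k$. The update selects
$$\mathrm{sel}_u(\mathbf k)=\arg\min_k\ T_{u,k}\,e^{-\psi_u(k,\mathbf k)} .$$

This is the Poisson functional representation (Li and El Gamal, 2018): for bounded $\psi$, the draft minimizing $T_ke^{-\psi(X_k)}$ has law proportional to $e^\psi P^i$. Whatever values the neighbours hold, the selected index is at most
$$\bar k_u=\max\{k:T_{u,k}\le\Gamma T_{u,1}\},\qquad\Gamma=e^{2r\bar\Lambda}.$$

Algorithm 1 tracks the indices that each update could select. It is a bounding-chain form of coupling from the past (Propp and Wilson, 1996; Häggström and Nelander, 1999; Huber, 2004).

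> **Algorithm 1: Select.** For $S=2,3,\dots$, using the same lists each time:
>
> 1. For every update $u$ in sweep $S$, set $A_u=\{1,\dots,\bar k_u\}$.
> 2. For the updates in sweeps $S-1,\dots,1$, in order of execution, set $A_u=\{\mathrm{sel}_u(\mathbf k):\mathbf k\in\prod_{u'\text{ parent of }u}A_{u'}\}$.
> 3. If every $A_{(i,1)}$ is a singleton $\{k_i\}$, set $S^*=S$ and return $(X_{(i,1),k_i})_{i\le M}$.

**Verification.** An *attempt* runs Select and verifies its output against the target. After a rejection, a new attempt with fresh lists treats the rest of the window as its window.

**Drafting and parallel evaluation.** A *round* covers $J$ windows. Each patch has its own draft tree, whose branches are the index sequences that it is likely to select. One call evaluates every combination of branches within each receptive field. Disjoint fields share an evaluation, so this step introduces no factor of $M$. With high probability, the call supplies every value that the round needs. Appendix B gives the full algorithm.

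## 4 Theoretical Analysis

We first analyse the list coupling, then bound the number of calls, and finally prove converses. All proofs are in Appendix C.

**Theorem 2 (Patchwise list coupling).** *For every $r$ there are $v_0\in(0,1/32]$ and $C_0$ with the following property. Let $\pi$ be proportional to a measure of the form (1), with fields as in (A2). Suppose that its potentials satisfy (2) for some finite $\bar\Lambda$ and some $v\le v_0$. Then Select terminates almost surely, and its output has law $\pi$. Moreover,*
$$\Pr(S^*>2t)\le2Me^{-t}\quad\text{for integers }t\ge\max\{4,2r\bar\Lambda\},\tag{3}$$
$$\mathbb E\,k_i^{\lambda}\le e^{C_0\lambda^2}\quad\text{for every patch } i\text{ and every }\lambda\ge1.\tag{4}$$

Neither $v_0$ nor $C_0$ depends on $\bar\Lambda$ or $M$. This is why the windows need not shrink with the dimension.

The proof uses the fact that a potential has a small range over a short list of drafts, even if its global range is large. If the parents of an update are confined to their first $a$ drafts, the update is typically confined to its first $\sqrt a$. The uncertainty therefore collapses, except in rare regions that do not percolate.

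**Theorem 3 (Exactness and number of calls).** *Assume (A1)–(A3), and suppose that $b:=\ln(B/N)\ge C\ln\ln M$. With suitable parameters, PASS is exact and*
$$\mathbb E[\text{calls}]\le C\Big(1+\frac\kappa b+\frac{\kappa\ln M}{b^2}\Big).\tag{5}$$
*If $b\ge C(\kappa+\sqrt{\kappa\ln M}+\ln\ln M)$, then*
$$\mathbb E[\text{calls}]\le1+1/M.\tag{6}$$

In particular, the budget $Ne^{\sqrt{\ln M}}$ gives $O(1+\kappa)$ calls for all large $M$ and every $N$. The computation outside the network is linear in $d$ and polynomial in $B/N$ (Appendix D).

For comparison, consider a *draft-tree sampler*. In each round it fixes a tree with at most $B$ nodes, fills it from the proposal, and makes one call. It then commits a path from the root and at most one further state. We require only that the committed states, continued by the target, have the target law. The verifier may be RASS or any rule that examines the whole tree.

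**Proposition 4 (Draft trees).** *Suppose that (A3) holds with equality and $\delta_n^2=\kappa/N$. Every draft-tree sampler satisfies*
$$\mathbb E[\text{calls}]\ge\frac12\min\Big\{N,\ \frac{\kappa M}{32(1+\ln 2B)}\Big\}.$$

The next bound places no restriction on the algorithm or its computation.

**Theorem 5 (Lower bound for all samplers).** *There are absolute constants $c,C$ such that the following holds whenever $1\le r\le M$ and $N\ge C(r\kappa+\ln M)$. There are a proposal and a family of targets satisfying (A1)–(A3) such that every sampler that is exact on the family has, for some member,*
$$\mathbb E[\text{calls}]\ge c\,\frac{r\kappa+\sqrt{r\kappa\ln(M/r)}}{\ln(3BN)}-C.$$

Taking $r=M$ shows that, without locality, no algorithm avoids a cost of order $\kappa M/\ln(BN)$.

Now fix $r$ and $\alpha>0$. Let $M$ be large, $\kappa\ge1$, $N\ge C(r\kappa+\ln M)$ and $B\ge N^2$. The worst-case costs are as follows, up to additive constants in the lower bounds on calls.

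| Sampler | $\ln B$ for a bounded number of calls | Calls when $B\ge M^\alpha$ |
|---|---|---|
| Draft trees | $\Omega(\kappa M)$ is necessary | $\Omega(\min\{N,\kappa M/\ln B\})$ |
| PASS | $\Omega(\kappa+\sqrt{\kappa\ln M})$ is sufficient | $O(1+\kappa/\ln B)$ |
| Any exact sampler | $\Omega(\kappa+\sqrt{\kappa\ln M})$ is necessary | $\Omega(\kappa/\ln B)$ |

The threshold $\kappa+\sqrt{\kappa\ln M}$ is the order of the largest log-likelihood ratio among $M$ independent patches. A draft tree pays for the sum of these ratios.

Finally, PASS can serve as the drafter for a network that is only approximately local.

**Corollary 6 (Arbitrary networks).** *Assume (A1). Let $m^q$ be arbitrary, and let $\tilde m$ be an available surrogate that satisfies (A2) and (A3). For $b\ge C\ln\ln M$, the chain with mean $m^q$ can be sampled exactly with*
$$C\Big(1+\frac\kappa b+\frac{\kappa\ln M}{b^2}+\sum_{n<N}\mathbb E_Q\min\Big\{1,\frac{\|m_n^q(Y_n)-\tilde m_n(Y_n)\|}{\sigma_n}\Big\}\Big)$$
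*expected calls to $m^q$ and $\tilde m$ together.*

One such surrogate runs the network on crops and clips each patch of the mismatch. It satisfies (A2) and (A3) by construction, so exactness requires no assumption on the original network.

## 5 Limitations

These results are theoretical, and we report no experiments. The constants are not optimized and grow rapidly with $r$. We count calls and make no claim about wall-clock time.

Strict locality excludes global attention and global normalization. For such networks, Corollary 6 helps only if the nonlocal part of the drift is small. The parameter $\kappa$ grows with the patch size, so the gain concerns states much larger than one receptive field. It can also be large near the zero-noise end of a schedule.

The hard instances in Theorem 5 are discontinuous, and smooth networks may be easier. The upper and lower bounds also leave a gap when $b$ is much smaller than both $\ln M$ and $\sqrt{\kappa\ln M}$. There, the last term of (5) is the square of the corresponding term in the lower bound.

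## 6 Conclusion and Future Work

For local diffusion models, the loss of speculative speedup with dimension comes from accepting drafted states whole. Recombining patches removes this loss while preserving the trajectory law. It attains the optimal threshold for a bounded number of calls, and the optimal number of calls at polynomial budgets.

Two questions remain. One is to close the gap at small budgets, perhaps by letting patches advance asynchronously. The other is to reduce the number of local combinations enough for practical use on long videos and tiled images.

## A Related Work

**Speculative and parallel diffusion sampling.** Our starting point is the list-coupling formulation of Bullo et al. (2026b). We replace their list of states by a product of lists of patch trajectories. Block verification (Soen et al., 2026; Thomas et al., 2026) verifies several steps jointly, but still commits a prefix of a single draft.

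For exact denoisers, Hu et al. (2025) prove a polynomial speedup in the number of steps, and Anari et al. (2025) obtain $\tilde O(\sqrt d)$ rounds. Picard methods (Shih et al., 2023; Chen et al., 2024) are approximate and reach polylogarithmic depth under Lipschitz assumptions. Kou and Wang (2026) prove round lower bounds for general approximate scores. Proposition 4 is an elementary counterpart of the logarithmic limit for token trees (Pankratov and Alistarh, 2025).

**Locality and recombination.** Local resampling reduces the dimension dependence of particle filters, at the cost of a bias (Rebeschini and van Handel, 2015). Aitchison (2019) recombines independently drawn components in importance sampling. Peruzzo et al. (2026) verify image tokens locally with a relaxed acceptance rule. Liu and Yin (2022) parallelize local dynamics exactly by coupling individual updates. Their bounds depend on accumulated total-variation influences, which in our setting can grow like $\sqrt{\kappa N}$.

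**Perfect sampling.** The description of interacting diffusions as random fields on path space goes back to Deuschel (1987). Dai Pra and Roelly (2004) treat small irregular drifts by cluster expansion. Coupling from the past, bounding chains and the Poisson representation are established tools, credited in Section 3. The closest analysis is that of Häggström and Steif (2000), which assumes that the conditional laws at a site overlap substantially over all boundary conditions. Theorem 2 replaces that assumption by a moment condition and also controls the selected indices.

## B Speculative Sampling Algorithm

**Parameters.** PASS has a parameter $V>0$, the weight it aims to cover in a round. With $v_0$ and $C_0$ from Theorem 2, set
$$(v,J)=\begin{cases}(V,\,1),&V\le v_0,\\(v_0,\ 1+\lceil2V/v_0\rceil),&V>v_0.\end{cases}$$
For a sufficiently large constant $C_1$, let
$$L=\lceil C_1\ln(MJ)\rceil,\qquad K_0=2L\lceil L\Gamma\rceil,\qquad z=(C_0+1)\big(J-1+\sqrt{(J-1)L}\big).$$
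Since $\bar\Lambda=O(\sqrt L)$, we have $L\ge\max\{4,2r\bar\Lambda\}$.

Form windows greedily and group them $J$ at a time into rounds. Every window but the last has weight at least $v/2$. Hence there are at most $1+2\kappa/V$ rounds, and only one if $\kappa\le V$.

**Packing evaluations.** Each receptive field intersects fewer than $r^2$ others. A greedy colouring therefore splits the fields into $r^2$ classes of disjoint fields.

Suppose that every patch has at most $K$ candidate trajectories. Fix a class, a step and an $r$-tuple of candidate numbers. Place the corresponding states in every field of the class, and fill the other patches arbitrarily. By (A2), one evaluation answers all these fields. Thus
$$r^2NK^r\ \text{evaluations give the target means for all combinations within all fields.}\tag{7}$$

**Levels.** The *level-$n$ drafts* of an attempt are the first $\lceil nL\Gamma\rceil$ drafts of each update in sweeps $1,\dots,2nL$. Each patch has at most $n^2K_0$ of them. Level $n$ *suffices* if $S^*\le2nL$ and $\bar k_u\le\lceil nL\Gamma\rceil$ throughout those sweeps. Both Select and verification then use only combinations of level-$n$ drafts. The algorithm can check whether a level suffices from the arrival times and the evaluations at that level.

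> **Algorithm 2: one round of PASS.**
>
> 1. *Drafting.* Draw the lists for the first attempt in each window. For patch $i$ and window $j$, form the following candidates. In each earlier window $j'<j$ of the round, use draft $k_{j'}$ of update $(i,1)$, subject to $k_1\cdots k_{j-1}\le e^z$. In window $j$, use any level-1 draft of patch $i$.
> 2. *Parallel evaluation.* For every $j$, evaluate all combinations of these candidates within each field. Do this in one call and store the answers.
> 3. *Verification.* Process the windows in order, making attempts until each is complete. If an attempt needs a value that is not stored, evaluate its levels $1,2,\dots$ from the committed past until one suffices.

## C Theoretical Analysis

### C.1 Proof of Proposition 1

Fix a substep, its past and a patch. Write $\Delta=\Delta_s^i$ and $g(\zeta)=\langle\Delta,\zeta\rangle-\|\Delta\|^2/2$. We may assume $\Delta\ne0$.

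The reflection $\zeta\mapsto\zeta-2g(\zeta)\Delta/\|\Delta\|^2$ exchanges $\mathcal N(0,I)$ with $\mathcal N(\Delta,I)$ and changes the sign of $g$. Both laws therefore give the same mass to $\{|g|>1\}$. Equivalently, the average of $e^g$ over this set under the proposal is one.

The factor $\exp(\varphi_s^i-\varphi_{s-1}^i)$ is thus a conditional expectation of $e^g$. It averages $e^g$ over $\{|g|>1\}$, or over the whole space if $|\varphi_{s-1}^i|>\Lambda$. In particular, it is a probability density. Different patches use different coordinates of $Z_s$, so the product of their factors is a transition density. This proves the claims about $\pi$.

The bound $|\varphi^i|\le\Lambda+1$ holds by construction. For $|\lambda|\ge1$, Jensen's inequality gives
$$\mathbb E_P\big[e^{\lambda(\varphi_s^i-\varphi_{s-1}^i)}\mid\text{past}\big]\le e^{\lambda(\lambda-1)\|\Delta\|^2/2}\le e^{\lambda^2\|\Delta\|^2}.$$
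Iterating over the window, for $\lambda$ and for $-\lambda$, proves (2).

It remains to bound the rejection probability. At a substep of weight $w\le h$,
$$\Pr_Q(|g_s^i|>1\mid\text{past})\le2e^{-1/(8w)}\le32w\,e^{-1/(16w)}\le32w\,e^{-L}.\tag{8}$$
Over the window, these bounds sum to at most $e^{-L}$.

Under the target, the partial sums of $g_s^i$ consist of a drift in $[0,v/2]$ and a martingale. The martingale has conditionally Gaussian increments of total conditional variance at most $v$. By the exponential maximal inequality, it leaves $[-\sqrt{2vL},\sqrt{2vL}]$ with probability at most $2e^{-L}$. Together with (8), this gives
$$\Pr_Q\big(|\varphi_s^i|>\Lambda\text{ for some }i,s\big)\le3Me^{-L}.\tag{9}$$

Continue the verified trajectory by the target, so that it has law $Q$. A rejection after some $|\varphi^i_s|$ has exceeded $\Lambda$ implies the event in (9). Before that time, the two transition densities of patch $i$ agree on $\{|g_s^i|\le1\}$, so (8) bounds their total variation distance. Summing over patches and substeps bounds the probability of an earlier rejection by $Me^{-L}$. ∎

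### C.2 Proof of Theorem 2

Join each update to its parents, and write $\operatorname{dist}$ for distance in the resulting undirected graph. An update has fewer than $\chi$ parents and fewer than $\chi$ children. A ball of radius $\rho$ therefore contains at most $(2\chi)^\rho$ updates. Every edge changes the sweep number by at most one.

The ratio $T_{u,1}/T_{u,k}$ is distributed as the minimum of $k-1$ independent uniforms, so
$$\Pr(T_{u,k}\le aT_{u,1})=(1-1/a)^{k-1}\qquad(a\ge1).\tag{10}$$
In particular, $\bar k_u$ is geometric with mean $\Gamma$.

**Step 1: potentials on finite lists.** Fix $\epsilon\in(0,1/16]$, to be chosen below, and define
$$\xi_u=\sup_{k,\mathbf k}\big\{|\psi_u(k,\mathbf k)|-\epsilon\ln\max(k,\mathbf k)\big\}\ \ge0 .$$
Here $\max(k,\mathbf k)$ is the largest of the indices involved.

For fixed indices, the drafts are independent with their proposal laws. Since $\psi_u$ is a sum of at most $r$ potentials, (2) and Hölder's inequality give
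$$\mathbb Ee^{\lambda|\psi_u(k,\mathbf k)|}\le2e^{\chi\lambda^2v_0}\qquad(\lambda\ge1).$$
At most $a^\chi$ index tuples have maximum $a$. For $\lambda\ge(\chi+2)/\epsilon$, it follows that
$$\mathbb Ee^{\lambda\xi_u}\le2e^{\chi\lambda^2v_0}\sum_{a\ge1}a^{\chi-\lambda\epsilon}\le4e^{\chi\lambda^2v_0}.\tag{11}$$

Call an index $k$ *eligible* at $u$ if
$$\ln(T_{u,k}/T_{u,1})\le2\xi_u+4\epsilon\ln k .$$
The index $1$ is always eligible. If $k\ge2$ is eligible, then either $\xi_u\ge2\epsilon\ln k$ or $T_{u,k}\le k^{8\epsilon}T_{u,1}$.

Apply (11) with $\lambda=\epsilon\ln k/(\chi v_0)$, which is admissible for every $k\ge2$ when $v_0$ is small enough given $\epsilon$. Markov's inequality and (10) yield
$$\Pr(k\text{ is eligible})\le q_k:=4\exp\Big(-\frac{\epsilon^2\ln^2k}{\chi v_0}\Big)+(1-k^{-8\epsilon})^{k-1}.$$
The second term is at most $e^{-(k-1)/\sqrt k}$, and it tends to zero as $\epsilon\to0$.

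Given any $\theta>0$, dominated convergence lets us choose first $\epsilon$ and then $v_0$ so that $\sum_{k\ge2}kq_k\le\theta$. The largest eligible index $K_u$ is then almost surely finite, and
$$\Pr(K_u\ge a)\le\theta/a\quad(a\ge2),\qquad\Pr(\ln K_u\ge x)\le Ce^{-cx^2}\quad(x\ge0).\tag{12}$$
We fix $\theta$, depending only on $r$, so that
$$\omega:=\sum_{\rho\ge0}(2e\chi)^{2\rho+1}\big(\theta\,2^{-2^\rho}\big)^{1/\chi}\le\tfrac12 .\tag{13}$$
The variable $K_u$ depends only on the lists of $u$ and its parents. It is used only in the analysis.

**Step 2: contraction of indices.** Let $k=\mathrm{sel}_u(\mathbf k)$ and $a=\max\mathbf k$, with $a=1$ if $u$ has no parents. Comparing draft $k$ with draft $1$ gives
$$\ln(T_{u,k}/T_{u,1})\le\psi_u(k,\mathbf k)-\psi_u(1,\mathbf k)\le2\xi_u+2\epsilon\ln\max(k,a).$$
If $k>\sqrt a$, then $\max(k,a)\le k^2$, so $k$ is eligible. Hence
$$\mathrm{sel}_u(\mathbf k)\le\max\{K_u,\sqrt{\max\mathbf k}\}.$$

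Run the construction with $S$ sweeps. Set $K_u'=\bar k_u$ in sweep $S$, and $K_u'=K_u$ in sweeps $1,\dots,S-1$. Induction in the order of execution gives
$$\ln\max A_u\le\max_{u'}\,2^{-\operatorname{dist}(u,u')}\ln K'_{u'},\tag{14}$$
where $u'$ ranges over sweeps $1,\dots,S$.

**Step 3: termination.** Take $S=2t$ with $t$ as in (3). Let $E$ be the event that $\bar k_u\ge2^{2^t}$ for some $u$ in sweep $S$. Since $t\ge\max\{4,\ln\Gamma\}$,
$$\Pr(E)\le M\Gamma\,2^{-2^t}\le Me^{-t}.$$

Suppose that $E$ does not occur and that $|A_{u_0}|\ge2$ for some $u_0$ in sweep $1$. Outside sweep $S$, an update whose parents all have singleton sets has a singleton set. We can therefore follow parents from $u_0$ to sweep $t$, visiting only updates with $|A_u|\ge2$.

To each update $u'$ with $K_{u'}\ge2$, attach a ball centred at $u'$ with radius $\lfloor\log_2\log_2K_{u'}\rfloor$. Every update on our path has $\max A_u\ge2$, and lies at distance at least $t$ from sweep $S$. By (14) and the failure of $E$, it belongs to one of these balls.

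Choose a covering ball for each update on the path, and erase loops from the sequence of centres. We obtain distinct centres $u_1,\dots,u_n$, with radii $\rho_1,\dots,\rho_n$, such that
$$\operatorname{dist}(u_0,u_1)\le\rho_1,\qquad\operatorname{dist}(u_j,u_{j+1})\le\rho_j+\rho_{j+1}+1,\qquad K_{u_j}\ge2^{2^{\rho_j}}.$$
The last ball meets sweep $t$, so $\sum_j(2\rho_j+1)\ge t$. Given $u_0$ and the radii, there are at most $\prod_j(2\chi)^{2\rho_j+1}$ choices of centres.

We now use the following case of Finner's inequality (Finner, 1992). Suppose that events $E_j$ depend on subsets of an independent family, and that each member of the family is used by at most $\chi$ events. Then $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/\chi}$.

Each list enters at most $\chi$ of the variables $K_u$. By (12), a given choice of centres and radii therefore has probability at most $\prod_j(\theta2^{-2^{\rho_j}})^{1/\chi}$. Multiply by $e^{-t+\sum_j(2\rho_j+1)}\ge1$, and sum over $u_0$, $n$, the radii and the centres. By (13), the total is at most
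$$Me^{-t}\sum_{n\ge1}\omega^n\le Me^{-t}.$$
Adding $\Pr(E)$ proves (3), and hence almost sure termination.

**Step 4: exactness.** Every selection is at most $\bar k_u$. Increasing $S$ can therefore only shrink the sets $A_u$, which remain nonempty. Thus all $S\ge S^*$ give the same output.

Fix $S$. Draw a configuration from $\pi$, independently of the lists, and execute sweeps $S,\dots,1$ on it. Each update draws from the correct conditional law, so the final configuration has law $\pi$. By induction, every selected index lies in the corresponding set $A_u$. On $\{S^*\le S\}$, the final configuration is therefore the output of Select. Letting $S\to\infty$ shows that this output has law $\pi$.

**Step 5: selected indices.** Apply (14) at $u=(i,1)$. The contribution of sweep $S$ is at most $2^{-(S-1)}\max_j\ln\bar k_{(j,S)}$, which tends to zero in probability. Hence, almost surely,
$$\ln k_i\le\sup_{u'}2^{-\operatorname{dist}(u,u')}\ln K_{u'} .$$
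For $x\ge1$, (12) gives
$$\Pr(\ln k_i>x)\le C\sum_{\rho\ge0}(2\chi)^\rho e^{-c4^\rho x^2}\le C'e^{-cx^2}.$$
Integrating this tail proves (4). ∎

### C.3 Proof of Theorem 3

**Exactness.** The lists of an attempt are independent of the trajectory committed before it. By Theorem 2, its draft has law $\pi$ conditionally on that trajectory. Proposition 1 supplies the transition densities, so verification preserves the target law.

An attempt finishes its window with conditional probability at least $1-4Me^{-L}\ge3/4$. Hence PASS terminates almost surely. The first call of a round only stores values, and no attempt is abandoned because of its cost. The scheduling of evaluations therefore has no effect on the output.

**Size of the first call.** For $j\le J$, the number of positive integer sequences with $k_1\cdots k_{j-1}\le e^z$ is at most
$$\sum_{k_1,\dots,k_{j-1}}\frac{e^{2z}}{(k_1\cdots k_{j-1})^2}\le2^Je^{2z}.$$
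By (7), the call fits within the budget if
$$B\ge r^2NJ\,(2^Je^{2z}K_0)^r.\tag{15}$$
We have $\ln K_0\le C(\sqrt{vL}+\ln L)$. If $V\le v_0$, then $J=1$ and $z=0$. Otherwise $J\le CV$, and $\sqrt{JL}\le C(\sqrt{V\ln M}+V)$. In both cases, (15) follows from
$$b\ge C\big(V+\sqrt{V\ln M}+\ln\ln M\big).\tag{16}$$

**Cost without stored values.** Condition on the past of an attempt. By (3) and (10),
$$\Pr(\text{level }n\text{ does not suffice})\le2Me^{-nL}+2nLMe^{-nL}\le4nLMe^{-nL}.\tag{17}$$
For large $C_1$, this is at most $ne^{-n}$. By (7) and (15), evaluating levels $1,\dots,n$ takes at most $n^{2r+1}$ calls. The cost of an attempt thus has conditional second moment at most $C$.

A window reaches its $(a+1)$-st attempt with probability at most $4^{-a}$. Let $W$ be the number of calls that the round would use if every attempt evaluated its own levels. Minkowski's inequality gives
$$(\mathbb EW^2)^{1/2}\le CJ\sum_{a\ge0}2^{-a}\le C'J.$$

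**Probability of a second call.** The stored values suffice unless at least one of three events occurs.

1. Level 1 does not suffice for some first attempt. By (17), this has probability at most $4JLMe^{-L}$.
2. Some first attempt has a rejection. By Proposition 1, this has probability at most $4JMe^{-L}$.
3. For some patch, the product of its first-attempt indices over the first $J-1$ windows exceeds $e^z$.

The third event is empty when $J=1$. Otherwise, apply (4) conditionally in successive windows, with $\lambda=1+\sqrt{L/(J-1)}$. Since $z=(C_0+1)\lambda(J-1)$, the event has probability at most
$$M\exp\big(C_0\lambda^2(J-1)-\lambda z\big)=Me^{-\lambda^2(J-1)}\le Me^{-L}.$$

The union of the three events has probability at most $9JLMe^{-L}$. By Cauchy–Schwarz, a round makes at most
$$1+C'J\sqrt{9JLMe^{-L}}\le1+1/M$$
expected calls, provided that $C_1$ is large enough.

**Choice of $V$.** For (5), take $V=c\min\{b,b^2/\ln M\}$. Then (16) holds, and there are at most $1+2\kappa/V$ rounds. For (6), take $V=\max\{\kappa,1/\ln M\}$. Then (16) holds, and there is one round. ∎

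### C.4 Proof of Proposition 4

Let $D=M\kappa/(2N)$, and condition on the start of a round. Under the target, the log-likelihood ratio $G_\ell$ of the next $\ell$ steps has law $\mathcal N(\ell D,2\ell D)$.

If $\ell$ drafted steps are accepted, the target trajectory agrees with one of at most $B$ paths, each having the proposal law. Since $\mathbb E_Pe^{G_\ell}=1$, the probability of this event is at most
$$\Pr_Q(G_\ell\le\ell D/2)+B\Pr_P(G_\ell>\ell D/2)\le e^{-\ell D/16}+Be^{-\ell D/2}.$$
The expected number of committed steps is therefore at most
$$\mu:=1+\int_0^\infty\min\{1,2Be^{-xD/16}\}\,dx=1+\frac{16(1+\ln2B)}D .$$
Summing these conditional bounds over rounds gives $N\le\mu\,\mathbb E[\text{calls}]$, which implies the claim. ∎

### C.5 Proof of Theorem 5

All constants in this proof are absolute.

**The family.** Use scalar patches, $\sigma_n=1$ and $\delta=\sqrt{\kappa/N}$. Form $G=\lfloor M/r\rfloor$ groups of $r$ patches. Any remaining patches follow the proposal.

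Group $a$ has hidden signs $\theta_a(w)\in\{\pm1\}$, indexed by sign words $w$ of length less than $N$. Its *history word* records the sign of the sum of its innovations at each past step. In the *ideal chain*, every innovation in the group has conditional mean $\delta\theta_a(w)$, where $w$ is the current history word.

We realize this chain, up to a small error, with Markov means. Round innovations to a finite grid $\mathcal Z\subset[-H,H]$. Assign to each word $\nu$ over $\mathcal Z$ of length at most $N$ a real centre $\mu(\nu)$, with distinct centres more than $2H$ apart.

At time $n\ge1$, decode a scalar state $y$ as follows. Find the word $\nu$ of length $n-1$ with the nearest centre, and append the rounding of $y-\mu(\nu)$. At time zero, use the empty word. The proposal mean of a patch is the centre of its decoded word. The target mean adds $\delta\theta_a(w)$, with $w$ computed from the decoded words of the group.

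These means satisfy (A1)–(A3). The decoded history is correct unless an innovation leaves $[-H,H]$ or rounding changes the sign of a sum. For large $H$ and a fine grid, the innovations are therefore within total variation $0.01$ of the ideal chain, uniformly in $\theta$. An evaluation reveals at most one hidden sign per group.

**A test passed by the target.** Let $A_a$ count the steps at which the next letter of group $a$'s history word equals the hidden sign at its current word. In the ideal chain, the $A_a$ are independent $\mathrm{Bin}(N,p)$ variables, with $p=\Phi(\delta\sqrt r)\in(1/2,0.85)$.

Let $t$ be the largest integer with $\Pr(\mathrm{Bin}(N,p)\ge t)\ge1/(2G)$. For every member of the family,
$$\Pr(\max_aA_a\ge t)\ge1-e^{-1/2}-0.01>0.38.\tag{18}$$
The assumption on $N$ gives $t<N$. The ratio of the binomial masses at $t$ and $t+1$ is at most $N$. By maximality of $t$,
$$\Pr(\mathrm{Bin}(N,p)\ge t)\le(N+1)/(2G).$$

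The binomial median gives $t\ge Np-1$. Stirling's formula gives the standard estimate
$$\Pr(\mathrm{Bin}(N,p)\ge Np+x\sqrt N)\ge ce^{-Cx^2}\qquad(0\le x\le c\sqrt N).$$
Hence $t\ge Np+c\sqrt{N\ln G}$ once $G$ exceeds an absolute constant.

The log-likelihood ratio of $\mathrm{Bin}(N,p)$ to $\mathrm{Bin}(N,1/2)$ is increasing. Its value at $t$ is
$$\tau=N\,\mathrm{kl}(p\,\|\,\tfrac12)+(t-Np)\ln\frac p{1-p}\ \ge\ c\big(r\kappa+\sqrt{r\kappa\ln(M/r)}\big)-C.$$
Here $\mathrm{kl}$ is binary relative entropy, and we used $p-1/2\ge c\sqrt{r\kappa/N}$. When $G$ is bounded, the square-root term is at most $C(r\kappa+1)$ and is absorbed by the other terms. Consequently,
$$p_0:=\Pr(\mathrm{Bin}(N,\tfrac12)\ge t)\le e^{-\tau}(N+1)/(2G).\tag{19}$$

**What a call can achieve.** Draw all hidden signs independently and uniformly. Fix a group $a$, and condition on the sampler's randomness and on the signs of the other groups. Whenever a sign is queried, also reveal the signs at all prefixes of its word.

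Call a word *known* if the signs at all its proper prefixes have been revealed. For a word $w$ of length at most $N$, let $F(w)$ be the probability that its number of agreements, plus an independent $\mathrm{Bin}(N-|w|,1/2)$ variable, is at least $t$. Let $U_j$ be the sum of $F$ over the known words after $j$ calls. Then $U_0=p_0$.

A call makes at most $2BN$ new words known, and these words are determined before the call is answered. Let $w$ be one of them, and let $w'$ be its longest previously known prefix. The revealed set is closed under prefixes, so all signs from $w'$ onward along $w$ are fresh. The conditional expectation of $F(w)$ is therefore $F(w')\le U_j$. It follows that
$$\mathbb EU_{j+1}\le(1+2BN)\,\mathbb EU_j .$$
One extra call makes the output word known, and $F$ at that word equals $\mathbf 1\{A_a\ge t\}$. Hence, for every integer $R\ge0$,
$$\Pr(\text{calls}\le R,\ A_a\ge t)\le(3BN)^{R+1}p_0.\tag{20}$$

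Suppose that the expected number of calls is at most $\bar R$ on every member of the family, and take $R=\lfloor4\bar R\rfloor$. The sampler exceeds $R$ calls with probability at most $1/4$. Summing (20) over groups and using (18) and (19), we obtain
$$0.13\le(3BN)^{R+1}e^{-\tau}(N+1)/2.$$
Thus $\tau\le(4\bar R+2)\ln(3BN)+3$, which proves the theorem. ∎

### C.6 Proof of Corollary 6

Take $V=c\min\{b,b^2/\ln M\}$. Group the original steps greedily into segments of weight at most $V$, letting any heavier step form its own segment. Two consecutive segments have total weight above $V$, so there are at most $1+2\kappa/V$ segments. Execute each heavy step directly with one call.

In any other segment, use (6) to draw the remaining steps exactly from the surrogate chain, in at most two expected calls. Evaluate $m^q$ along this draft in one further call, and apply standard verification. After a rejection, repeat from the corrected state.

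The output has the target law, and every step is verified at most once. The expected number of rejections is therefore at most the sum over $n$ of the expected total variation distances between the two kernels at $Y_n$. For Gaussians with equal covariance, each distance is at most $\min\{1,\|m_n^q(Y_n)-\tilde m_n(Y_n)\|/\sigma_n\}$. The number of drafts is at most the number of segments plus the number of rejections. Each draft costs at most three calls in conditional expectation. ∎

## D Implementing PASS

The infinite lists are generated only as needed. At level $n$, each potential is tabulated on at most $(n^2K_0)^r$ tuples. By the monotonicity in Step 4 of Appendix C.2, it is enough to run Select with $S=2nL$. This takes $2nLM$ updates, each examining at most $(n^2K_0)^{r^2}$ index tuples. By (17), the first sufficient level has bounded moments.

A residual can be sampled by rejection from the target transition, whose mean is already known. As Bullo et al. (2026b) observe, this costs at most one expected trial per verified step, since the rejection probability cancels the expected number of trials.

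There are at most $N+\kappa/h$ substeps. For the parameters used in Theorem 3, both $1/h$ and $K_0$ are polynomial in $B/N$. Counting a proposal evaluation as $O(d)$ operations, PASS therefore uses at most $d\,(N+\kappa)(B/N)^C$ expected real operations and scalar random draws outside the network.
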